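\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\ELH}{\ensuremath{\mathcal{ELH}}\xspace}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}\xspace}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\Afix}{\mathcal{A}_{\ast}}
\newcommand{\AQ}{\ensuremath{\mathrm{AQ}}\xspace}
\newcommand{\IQ}{\ensuremath{\mathrm{IQ}}\xspace}
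\newcommand{\CQr}{\ensuremath{\mathrm{CQ}_r}\xspace}
\newcommand{\PTimeL}{\textup{\textsc{PTimeL}}\xspace}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\sat}{\mathsf{sat}}
\DeclareMathOperator{\im}{im}

\title{A Short Proof that Query Inseparable \ELH Ontologies\\ Are Learnable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ozaki, Persia and Mazzullo proved that \ELH terminologies can be learned in polynomial time, up to query inseparability over a fixed data instance, for atomic queries, instance queries and rooted conjunctive queries. We give a short, self-contained proof. The original argument finds the left-hand sides of inclusions by repeatedly unfolding cycles, and it relies on a theory of essential inclusions for the right-hand sides. We need neither. A left-hand side is found by one greedy pass over an unravelling of least depth. Right-hand sides are simply allowed to grow. The learner terminates because each counterexample makes them cover a new element in a small part of a canonical model of the target.
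\end{abstract}

\section{Introduction}

An ontology records how the terms of a domain are related, so that a query over incomplete data can also return the answers that the data only implies. The people who know these relations are often not the people who can write them in a logic. \citet{KLOW18} model the dialogue between the two as exact learning in the sense of \citet{Angluin88}: an engineer, the learner, puts questions to an expert, the teacher, who answers according to a hidden target ontology.

For \ELH terminologies, polynomially many questions of polynomial size are not enough to identify the target up to logical equivalence \citep{KOW16,KLOW18}. \citet{OPM20} ask for less, namely an ontology that gives the same answers as the target on one fixed data instance. Their main result (Theorems~4, 6 and~9 of their paper) is that such an ontology can be learned in polynomial time for atomic queries (\AQ), instance queries (\IQ) and rooted conjunctive queries (\CQr), and that membership queries suffice in the first case.

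We prove all three statements, in the same model, as Theorems~\ref{thm:aq}, \ref{thm:iq} and~\ref{thm:cq}. Two observations shorten the argument.
\begin{itemize}
\item Unravel the data to the \emph{least} depth at which the target derives a new fact. The first such fact appears at a root, so greedy pruning leaves a tree with no more edges than the target has. No cycle is ever examined.
\item Polynomial time does not require the learned right-hand sides to be as small as those of the target. It is enough to bound the number of rounds, and we do this by counting the elements that they cover in the first layer of a canonical model.
\end{itemize}
Table~\ref{tab:compare} lists what these observations replace. The only external fact we use is the standard one that canonical models give the certain answers to queries. The price is that the size of our right-hand sides depends, polynomially, on the counterexamples as well as on the target. The definition of polynomial time learnability permits this. Complete proofs are in the appendix.

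\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.43\textwidth}p{0.31\textwidth}@{}}
\toprule
Task & \citet{OPM20} & This paper\\
\midrule
Left-hand sides & Alternate cycle unfolding and minimisation, and show that the minimised ABoxes grow & Prune one forest once\\[3pt]
Right-hand sides & Reduce the counterexample, saturate and decompose it, and combine essential inclusions & Conjoin its entailed branches and saturate\\[3pt]
Number of rounds & Size, combination and growth lemmas for essential inclusions, adapted from earlier papers & Each round covers a new element\\[3pt]
Entailment tests for the hypothesis & Polynomial time \ELH reasoning & Not needed\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:compare}
\end{table}

\mypar{Related Work}
We know of no proof of the result other than the original one; see \citet{Ozaki20} for a survey of the area. That proof takes cycle unfolding from \citet{KOW16} and essential inclusions from \citet{KLOW18} and \citet{DKO18}. Several of our ingredients are also old, and we prove them again where they are used. The three saturation steps and the embedding argument of Lemma~\ref{lem:image} are due to \citet{KLOW18}, who use a finite part of the canonical model, similar to our first layer, to bound the size of decomposed inclusions. Replacing an existential restriction by a concept name that implies it is a familiar device for terminologies \citep{KLWW12}, which \citet{OPM20} use too. Lemma~\ref{lem:informative} is a form of their Lemma~5, and Lemma~\ref{lem:cq} follows their conversion of rooted queries. Greedy deletion with membership queries goes back to the learning of monotone DNF \citep{Valiant84,Angluin88}. Closest to our pruning step is the work of \citet[Section~3.4]{FJL21}, who interleave unravelling and minimisation to learn a query under a known ontology. Our contributions are the least-depth argument, which makes pruning work for an unknown and possibly recursive ontology, and the covering argument, which makes decomposition unnecessary.

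\section{Basic Definitions}

\mypar{Ontologies and Queries}
\emph{Concepts} are built from concept names $A,B$ and role names $r,s$ by the rule $C::=\top\mid A\mid C\sqcap C\mid\exists r.C$. An \ELH \emph{terminology} is a finite set of role inclusions (RIs) $r\sqsubseteq s$ and concept inclusions (CIs) of the forms $C\sqsubseteq A$ and $A\sqsubseteq C$. Each concept name may be the left-hand side of at most one CI. We meet this condition tacitly, by conjoining right-hand sides. An \emph{ABox} $\B$ is a finite set of assertions $A(a)$ and $r(a,b)$ about a finite set $\ind(\B)$ of individuals. We allow $\ind(\B)$ to contain \emph{isolated} individuals, which occur in no assertion; they have no effect on entailment. The semantics is the usual first-order one, and $|\cdot|$ denotes length as a string.

An \AQ is an assertion. An \IQ has the form $C(a)$ or $r(a,b)$. A conjunctive query is an existentially closed conjunction of atoms $A(t)$ and $r(t,t')$, whose terms are variables or individuals. It is \emph{rooted}, or in \CQr, if each variable can be reached from an individual along a directed path of role atoms.

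\mypar{Tree Representation and Matches}
We identify a concept with its tree, in which nodes are labelled by sets of concept names and each edge by one role name. Conjunction identifies roots, and $\exists r.C$ puts a new root above $C$. The \emph{depth} of a concept is the height of its tree. An $s$-edge of $D$ that leads to a subtree $F$ determines the \emph{branch} $\exists s.F$ of $D$. Thus $D$ has one branch for each of its edges, at any depth.

A \emph{match} of $C$ at an element $d$ of an interpretation is a map $h$ from the nodes of $C$ to elements that sends the root to $d$ and preserves labels and edges. We write $\im h$ for its image. The concept $C$ \emph{holds} at $d$ exactly when it has such a match. We also read trees as ABoxes and ABoxes as interpretations. In particular, no terminology is involved when we say that $C$ holds at $b$ in $\B$.

\mypar{Learning Model}
Fix an ABox $\Afix$ and a query language $\Q$. In the framework $\F(\ELH,\Afix,\Q)$, a deterministic learner knows $\Afix$ and the set $\Sigma$ of concept and role names of a target terminology $\T$. It has two oracles.
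\begin{itemize}
\item A \emph{membership query} asks whether $(\T,\B)\models q$, for any ABox $\B$ and any $q\in\Q$.
\item An \emph{inseparability query} submits a terminology $\Hy$ over $\Sigma$. The answer is `yes' if $\Hy$ and $\T$ are \emph{$\Q$-inseparable}, that is, if $(\Hy,\Afix)$ and $(\T,\Afix)$ entail the same queries in $\Q$. Otherwise it is a \emph{counterexample}, a query in $\Q$ entailed by just one of them.
\end{itemize}
The framework is in \PTimeL if some learner always halts with a $\Q$-inseparable $\Hy$ and, at every step, has used time polynomial in $|\T|$ and the size of the largest counterexample received so far. An oracle call counts as one step. Our bounds are polynomial in $|\Afix|$ as well. All our hypotheses satisfy $\T\models\Hy$. Hence our learners are \emph{positive bounded} in the sense of \citet{OPM20}, and every counterexample is entailed by $(\T,\Afix)$ and not by $(\Hy,\Afix)$.

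Throughout, $n=|\T|$, so $|\Sigma|\le n$. The learner does not need to know $n$.

\section{Polynomial Learnability}

Write $r\preceq s$ if $\T\models r\sqsubseteq s$. This is the reflexive and transitive closure of the RIs of $\T$. If $r\preceq s$, we call $r$ \emph{equivalent} to $s$ when also $s\preceq r$, and \emph{strictly below} $s$ otherwise. The learner begins by computing the set $\R$ of all RIs over $\Sigma$ entailed by $\T$, asking for each pair $r,s$ whether $(\T,\{r(a,b)\})\models s(a,b)$.

\mypar{Learning \ELH ontologies with \AQ}
An ABox $\B$ is \emph{incomplete} if $(\T,\B)\models A(b)$ for some $b\in\ind(\B)$ and $A\in\Sigma$ with $A(b)\notin\B$. This can be tested with $|\Sigma|\cdot|\ind(\B)|$ membership queries. A \emph{witness} at $b$ in $\B$ is a CI $C\sqsubseteq A$ entailed by $\T$ such that $C$ holds at $b$ in $\B$ and $A(b)\notin\B$. The edges and the depth of a witness are those of $C$.

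\begin{lemma}\label{lem:prune}
Given an incomplete ABox $\B$ over $\Sigma$, one can find an individual $b$ and a witness at $b$ with at most $n$ edges in time polynomial in $|\B|$ and $n$, using only membership queries with atomic queries.
\end{lemma}

The learner unravels $\B$ to depth $0,1,2,\dots$ until the resulting forest is incomplete. It then goes through the forest from the top down and deletes each subtree whose removal leaves the forest incomplete. The forest can be exponentially large, but few nodes are visited, and the unvisited part has a small representation.

\begin{example}
Let $\T=\{\exists r.\exists s.B\sqsubseteq A\}$ and $\B=\{B(a),r(a,a),s(a,a)\}$. The first incomplete unravelling is the binary tree of depth two. Pruning leaves one path, which gives the witness $B\sqcap\exists r.(B\sqcap\exists s.B)\sqsubseteq A$. \hfill$\triangleleft$
\end{example}

Algorithm~\ref{alg:aq} collects witnesses until no fact is missing.

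\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Learning with \AQ}\label{alg:aq}
Let $\B$ consist of the assertions of $\Afix$ over $\Sigma$, with $\ind(\B)=\ind(\Afix)\cup\{c\}$ for a fresh $c$\;
$\Hy_0:=\R$\;
\While{$\B$ is incomplete}{
Find an individual $b$ and a witness $C\sqsubseteq A$ at $b$ by Lemma~\ref{lem:prune}\;
Add $C\sqsubseteq A$ to $\Hy_0$ and $A(b)$ to $\B$\;
}
\Return $\Hy_0$\;
\end{algorithm}

\begin{theorem}\label{thm:aq}
$\F(\ELH,\Afix,\AQ)$ is in \PTimeL. The learner uses membership queries only, and its output is entailed by $\T$.
\end{theorem}

\mypar{Learning \ELH ontologies with \IQ}
The learner can now test $\T\models A\sqsubseteq C$ by asking whether $(\T,\{A(a)\})\models C(a)$. Given such a CI, it computes $\sat_A(C)$ by applying the following steps to $C$, in any fixed order, as long as some step preserves $\T\models A\sqsubseteq C$:
\begin{enumerate}
\item[(S1)] add a new concept name from $\Sigma$ to the label of a node;
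\item[(S2)] replace the role of an edge by a role strictly below it;
\item[(S3)] merge two siblings whose incoming edges have equivalent roles, keeping one of these roles and the labels and children of both nodes.
\end{enumerate}
We call the result \emph{saturated for $A$}. If $C$ has $N$ nodes, there are fewer than $N$ merges, and at most $2N|\Sigma|$ consecutive steps of the other kinds. So $\sat_A(C)$ is computed in polynomial time, and it has at most $N$ nodes.

Algorithm~\ref{alg:iq} keeps one saturated concept $C_A$ for each concept name $A\in\Sigma$. Its hypothesis is always
\[
\Hy=\Hy_0\cup\{A\sqsubseteq C_A\mid A\in\Sigma\}.
\]
Since $\Hy_0$ already yields all entailed assertions, every counterexample has the form $D(a)$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Learning with \IQ}\label{alg:iq}
Compute $\Hy_0$ by Algorithm~\ref{alg:aq}, and set $C_A:=\sat_A(\top)$ for each concept name $A\in\Sigma$\;
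\While{the inseparability query for $\Hy$ returns a counterexample $D(a)$}{
\ForEach{concept name $A\in\Sigma$}{
Let $E_1,\dots,E_j$ be the branches $E$ of $D$ over $\Sigma$ with $\T\models A\sqsubseteq E$\;
$C_A:=\sat_A(C_A\sqcap E_1\sqcap\dots\sqcap E_j)$\;
}
}
\Return $\Hy$\;
\end{algorithm}

A \emph{round} is one execution of the body of the while loop. Call a concept $D$ \emph{informative} for $\Hy$ if it has a branch $E$ such that $\T\models A\sqsubseteq E$ and $\Hy\not\models A\sqsubseteq E$ for some $A\in\Sigma$.

\begin{lemma}\label{lem:informative}
Let $\Hy\supseteq\Hy_0$. If $(\T,\Afix)\models D(a)$ and $(\Hy,\Afix)\not\models D(a)$, then $D$ is informative for $\Hy$.
\end{lemma}

\begin{lemma}\label{lem:rounds}
If each round uses a concept $D$ that is informative for the current hypothesis, then there are at most $|\Sigma|\,n$ rounds.
\end{lemma}

For the idea behind Lemma~\ref{lem:rounds}, consider the canonical model of $\T$ and $\{A(a)\}$. It is a tree, possibly infinite, and saturation makes $C_A$ a copy of a finite part of it. The CIs applied at the root create at most $n$ elements. Together with the root, these form the \emph{first layer}. In each round some $C_A$ comes to cover a new element of its first layer. How far $C_A$ reaches beyond that layer plays no role in the count.

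\begin{example}
Let $\T=\{A\sqsubseteq\exists r.A\}$ and $\Afix=\{A(a)\}$. The counterexample $\exists r.\exists r.\exists r.\top(a)$ turns $C_A$ into a path with three edges and $A$ at every node. One edge would do, but the learner does not shorten the path. The first layer has two elements, and both are now covered. \hfill$\triangleleft$
\end{example}

\begin{theorem}\label{thm:iq}
$\F(\ELH,\Afix,\IQ)$ is in \PTimeL. At most $|\Sigma|\,n+1$ inseparability queries are needed.
\end{theorem}

\mypar{Learning \ELH ontologies with \CQr}
The membership queries used so far can all be written as rooted conjunctive queries. It therefore remains to supply the rounds of Algorithm~\ref{alg:iq} with informative concepts. The learner obtains them by specialising each counterexample until its variables form trees.

\begin{lemma}\label{lem:cq}
Let $\Hy\supseteq\Hy_0$ and $q\in\CQr$, with $(\T,\Afix)\models q$ and $(\Hy,\Afix)\not\models q$. Using membership queries, one can compute a concept of size $O(|q|)$ that is informative for $\Hy$, in time polynomial in $|q|$, $|\Afix|$ and $|\Sigma|$.
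\end{lemma}

\begin{theorem}\label{thm:cq}
$\F(\ELH,\Afix,\CQr)$ is in \PTimeL. At most $|\Sigma|\,n+1$ inseparability queries are needed.
\end{theorem}

\section{Conclusion}

The learnability of query inseparable \ELH terminologies follows from one pruning argument and one counting argument. The learner never reasons with its own hypothesis, and the bound on its inseparability queries depends neither on the data nor on the counterexamples. The restriction to rooted queries cannot be dropped, by the lower bound of \citet{KOW16} as transferred to this setting by \citet[Theorem~7]{OPM20}. Both of our arguments use the fact that a concept looks only downwards in a tree, so they do not apply as they stand to inverse roles.

\begin{thebibliography}{99}\small

\bibitem[Angluin(1988)]{Angluin88}
Angluin, D. 1988. Queries and concept learning. \emph{Machine Learning} 2(4):319--342.

\bibitem[Cal\`{\i} et~al.(2013)]{CGK13}
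Cal\`{\i}, A.; Gottlob, G.; and Kifer, M. 2013. Taming the infinite chase: Query answering under expressive relational constraints. \emph{Journal of Artificial Intelligence Research} 48:115--174.

\bibitem[Duarte et~al.(2018)]{DKO18}
Duarte, R.; Konev, B.; and Ozaki, A. 2018. ExactLearner: A tool for exact learning of \EL ontologies. In \emph{KR}.

\bibitem[Funk et~al.(2021)]{FJL21}
Funk, M.; Jung, J.~C.; and Lutz, C. 2021. Actively learning concepts and conjunctive queries under $\mathcal{EL}^r$-ontologies. In \emph{IJCAI}. arXiv:2105.08326.

\bibitem[Konev et~al.(2012)]{KLWW12}
Konev, B.; Ludwig, M.; Walther, D.; and Wolter, F. 2012. The logical difference for the lightweight description logic \EL. \emph{Journal of Artificial Intelligence Research} 44:633--708.

\bibitem[Konev et~al.(2016)]{KOW16}
Konev, B.; Ozaki, A.; and Wolter, F. 2016. A model for learning description logic ontologies based on exact learning. In \emph{AAAI}.

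\bibitem[Konev et~al.(2018)]{KLOW18}
Konev, B.; Lutz, C.; Ozaki, A.; and Wolter, F. 2018. Exact learning of lightweight description logic ontologies. \emph{Journal of Machine Learning Research} 18(201):1--63.

\bibitem[Ozaki(2020)]{Ozaki20}
Ozaki, A. 2020. On the complexity of learning description logic ontologies. In \emph{Reasoning Web}. arXiv:2103.13694.

\bibitem[Ozaki et~al.(2020)]{OPM20}
Ozaki, A.; Persia, C.; and Mazzullo, A. 2020. Learning query inseparable \ELH ontologies. In \emph{AAAI}. arXiv:1911.07229.

\bibitem[Valiant(1984)]{Valiant84}
Valiant, L.~G. 1984. A theory of the learnable. \emph{Communications of the ACM} 27(11):1134--1142.

\end{thebibliography}

\appendix
\section{Proofs for Section ``Polynomial Learnability''}

We first recall canonical models and describe one operation on matches. Both serve only the analysis; the learner computes neither.

By splitting conjunctions on the right, we may take every CI of $\T$ to have the form $C\sqsubseteq A$ or $B\sqsubseteq\exists r.C$. These CIs contain at most $n$ existential restrictions in total.

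\begin{definition}[Canonical model]
The \emph{canonical model} $\I_\B$ of $\T$ and an ABox $\B$ is the limit obtained from $\B$ by applying the following rules fairly.
\begin{itemize}
\item If $r\sqsubseteq s\in\T$ and $r(x,y)$ is present, add $s(x,y)$.
\item If $C\sqsubseteq A\in\T$ and $C$ holds at $x$, add $A(x)$.
\item If $B\sqsubseteq\exists r.C\in\T$ and $B(x)$ is present, add a fresh copy of the tree $C$ and an $r$-edge from $x$ to its root. Do this once for each such CI and each $x$.
\end{itemize}
The copy in the last rule is a \emph{block}, \emph{created at $x$ by $B$}, and its root is its \emph{top}. Elements of blocks are called \emph{anonymous}.
\end{definition}

This is the standard chase. The interpretation $\I_\B$ is a model of $\T$ and $\B$, and it maps homomorphically into every such model. Hence a conjunctive query or an \IQ about individuals of $\B$ is entailed by $(\T,\B)$ if and only if it holds in $\I_\B$ \citep[see, e.g.,][]{CGK13}. If a query mentions further individuals, we first add them to $\B$ as isolated ones. The rules read and write only symbols of $\Sigma$, and the model has the following properties.
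\begin{enumerate}
\item[(P1)] An edge $s(x,b)$ into an individual $b$ stems from an assertion $r(x,b)\in\B$ with $r\preceq s$.
\item[(P2)] All edges into an anonymous element $y$ start at one element, its \emph{parent}. Their roles are the $s$ with $r_y\preceq s$, where $r_y$ is the role with which $y$ was created.
\item[(P3)] If $y$ is the top of a block created by $B$, $F$ holds at $y$ and $r_y\preceq s$, then $\T\models B\sqsubseteq\exists s.F$.
\end{enumerate}
The first two are immediate from the rules. For (P3), let $B\sqsubseteq\exists r_y.C$ be the CI that created the block. From then on, a rule application that changes the subtree rooted at $y$ reads only that subtree. So the subtree is the canonical model of $\T$ and the tree $C$, and $\T\models C\sqsubseteq F$.

\begin{definition}[Cut]
Let $X$ be a set of elements of $\I_\B$ such that every edge leaving $X$ enters the top of a block. Let $g$ be a match of a concept $D$ at an element of $X$. Walk down $D$ from the root. On reaching an edge $(u,v)$ with $g(u)\in X$ and $g(v)\notin X$, delete its branch $E$, and add to the label of $u$ the name $B$ that created the block of $g(v)$. We say that this step \emph{uses} the CI $B\sqsubseteq E$. The resulting concept $D'$ is the \emph{cut} of $D$ at $X$.
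\end{definition}

By construction and by (P3):
\begin{enumerate}
\item[(C1)] the restriction of $g$ to $D'$ is a match with image in $X\cap\im g$;
\item[(C2)] the CIs used are entailed by $\T$, and together they entail $D'\sqsubseteq D$.
\end{enumerate}
For instance, we can always cut at $X=\ind(\B)$.

\subsection{Learning \ELH ontologies with \AQ}

\begin{lemma}\label{lem:small}
An ABox is incomplete if and only if it has a witness. In that case it has a witness with at most $n$ edges.
\end{lemma}

\begin{proof}
An ABox with a witness is clearly incomplete. Conversely, let $\B$ be incomplete. Consider the first step in the construction of $\I_\B$ that gives an individual $b$ a new concept name $A$. This step applies a CI $C\sqsubseteq A$ of $\T$ to a match of $C$ at $b$. Let $C'$ be the corresponding cut of $C$ at $\ind(\B)$. Before this step, individuals carried only the names asserted in $\B$, and only these names had created blocks at them. So every label of $C'$ is matched by an assertion of $\B$. Using (P1), replace the role $s$ of each edge of $C'$ by a role $r\preceq s$ that is asserted in $\B$ for the image of that edge. The resulting concept $E$ holds at $b$ in $\B$ and has at most $n$ edges. By (C2), $\T\models E\sqsubseteq C'\sqsubseteq C\sqsubseteq A$.
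\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Let $\U_k$ be the forest whose nodes are the directed paths $b_0r_1b_1\cdots r_jb_j$ in $\B$ of length $j\le k$, with repetitions allowed. A path carries the concept names of its last individual, and there is an $r$-edge from $p$ to each node $p\,r\,b$. A concept holds at a path of length $j$ in $\U_k$ if and only if it has depth at most $k-j$ and holds in $\B$ at the last individual of the path. By Lemma~\ref{lem:small}, therefore, $\U_k$ is incomplete if and only if $\B$ has a witness of depth at most $k$, and this is the case for $k=n$.

The learner tries $k=0,1,\dots$ and stops at the least $k$ for which $\U_k$ is incomplete. It then visits the nodes of the forest in order of increasing length. It deletes the visited node with all its descendants if the remaining forest is incomplete, and keeps the node otherwise. Let $S$ be the final forest.

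\emph{The result.}
As $S$ is incomplete, it has a witness $E\sqsubseteq A$ with at most $n$ edges at some node $b$. This node is a root, since otherwise $E\sqsubseteq A$ would be a witness of depth less than $k$ in $\B$. The image of a match of $E$ at $b$ is thus a tree $S'\subseteq S$ that is closed under parents and has at most $n$ edges. Every subforest of $\U_k$ containing $S'$ has a witness and is incomplete. So no node outside $S'$ was kept, and $S=S'$. Read as a concept, $S$ holds at $b$ in $\B$ and implies $E$. Hence $S\sqsubseteq A$ is a witness at $b$ in $\B$. The learner finds such a name $A$ by asking whether $(\T,S)\models A(b)$ for each $A\in\Sigma$ with $A(b)\notin\B$.

\emph{The running time.}
A node that is kept belongs to $S$, so at most $n+1$ nodes are ever kept. Every visited node is a root or a child of a kept node, so there are at most $|\ind(\B)|+(n+1)|\B|$ visits. To test a forest for incompleteness, including $\U_0,\dots,\U_k$ themselves, identify any two unvisited nodes that have the same length and the same last individual. The subtrees below such nodes are untouched and isomorphic. So the same concepts hold at each node before and after the identification, and by Lemma~\ref{lem:small} the outcome of the test is unchanged. The resulting ABox has at most $n+1+(k+1)|\ind(\B)|$ individuals. It can be written down directly from $\B$ and the visited nodes, so the forests are never built.
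\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aq}]
Each iteration of Algorithm~\ref{alg:aq} adds one of at most $|\Sigma|(|\ind(\Afix)|+1)$ assertions to $\B$, and takes polynomial time by Lemma~\ref{lem:prune}. By the definition of a witness, the loop preserves both $\T\models\Hy_0$ and $(\Hy_0,\Afix)\models\B$.

It remains to show that $(\Hy_0,\Afix)$ entails every assertion $\alpha\notin\Afix$ that $(\T,\Afix)$ entails. For role assertions this follows from (P1) and $\R\subseteq\Hy_0$. Let $\alpha=A(a)$. Individuals outside $\Afix$ are interchangeable with $c$, so we may assume $a\in\ind(\B)$. Since the rules of the canonical model involve only symbols of $\Sigma$, we have $A\in\Sigma$ and $(\T,\B)\models\alpha$. The final $\B$ is not incomplete, so it contains $\alpha$.
\end{proof}

\subsection{Learning \ELH ontologies with \IQ}

\begin{proof}[Proof of Lemma~\ref{lem:informative}]
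Match $D$ at $a$ in $\I_{\Afix}$, and let $D'$ be its cut at the set of individuals. By (C1), $D'(a)$ follows from assertions entailed by $(\T,\Afix)$. So $(\Hy,\Afix)\models D'(a)$ by Theorem~\ref{thm:aq}, and hence $\Hy\not\models D'\sqsubseteq D$. By (C2), some CI used by the cut is entailed by $\T$ and not by $\Hy$. Its right-hand side is a branch of $D$.
\end{proof}

For a concept name $A\in\Sigma$, let $\I_A$ be the canonical model of $\T$ and $\{A(a)\}$. It is a tree over $\Sigma$ with root $a$. By a match in $\I_A$ we mean a match at the root. Thus $\T\models A\sqsubseteq C$ if and only if $C$ has a match in $\I_A$, in which case $C$ is over $\Sigma$.

\begin{lemma}\label{lem:image}
Let $C$ be saturated for $A$, and let $h$ and $g$ be matches in $\I_A$ of $C$ and of a concept $E$, respectively. If $\im g\subseteq\im h$, then $\R\models C\sqsubseteq E$.
\end{lemma}

\begin{proof}
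No step (S1)--(S3) turns $C$ into a concept with a match in $\I_A$. By (S1), every node $v$ of $C$ therefore carries all concept names of $h(v)$. By (S2) and (P2), the role of the edge into a non-root node $v$ is equivalent to $r_{h(v)}$. Also, $h$ is injective. Otherwise, as $h$ preserves depth, we could take distinct nodes of least depth with the same image. Their parents have the same image and so coincide. The two nodes are then siblings with equivalent roles, and merging them by (S3) preserves the match.

The map $f=h^{-1}\circ g$ from $E$ to $C$ consequently preserves the root and the labels. By (P2) and injectivity, it sends each $s$-edge to an edge with a role $r\preceq s$. So in any model of $\R$, composing $f$ with a match of $C$ gives a match of $E$ at the same element.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
Let the \emph{first layer} $L_A$ consist of the root of $\I_A$ and the elements of the blocks created at the root. Each CI creates at most one block there, so $|L_A|\le n+1$. Every edge leaving $L_A$ enters the top of a block, and no such edge starts at the root.

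Consider the first $m$ rounds, and let $C_A^0,\dots,C_A^m$ be the successive values of $C_A$. For each $A$, fix a match $h_A^m$ of $C_A^m$ in $\I_A$. A match in $\I_A$ of the result of a saturation step induces a match of the previous concept with the same image, and a match of a conjunction restricts to its conjuncts. Working backwards from $h_A^m$, we thus obtain matches $h_A^i$ of $C_A^i$ such that
\[
\im h_A^0\subseteq\im h_A^1\subseteq\dots\subseteq\im h_A^m,
\]
and such that every branch conjoined to $C_A$ in round $i$ has a match inside $\im h_A^i$. The set $L_A\cap\im h_A^i$ always contains the root, so it grows at most $n$ times as $i$ increases. To conclude that $m\le|\Sigma|\,n$, it suffices to show that in every round this set grows for some $A$.

Let $\Hy$ be the hypothesis before round $i$, and let $D$ be the concept used in that round. Among the pairs of a name $A\in\Sigma$ and a branch $E$ of $D$ with $\T\models A\sqsubseteq E$ and $\Hy\not\models A\sqsubseteq E$, choose one in which $E$ has least depth. Then $E$ is conjoined to $C_A$, so it has a match inside $\im h_A^i$. Let $E'$ be the corresponding cut of $E$ at $L_A$.

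No edge leaves $L_A$ at the root, so the branches deleted by the cut are branches of $D$ of smaller depth than $E$. By the choice of $E$, the hypothesis $\Hy$ entails all CIs used by the cut, and (C2) gives $\Hy\models E'\sqsubseteq E$. By (C1), $E'$ has a match inside $L_A\cap\im h_A^i$. If this set were contained in $\im h_A^{i-1}$, Lemma~\ref{lem:image} would yield
\[
\Hy\models A\sqsubseteq C_A^{i-1}\sqsubseteq E'\sqsubseteq E,
\]
contrary to the choice of $A$ and $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iq}]
The hypothesis of Algorithm~\ref{alg:iq} is always a terminology over $\Sigma$ entailed by $\T$. By Lemmas~\ref{lem:informative} and~\ref{lem:rounds}, the oracle answers `yes' after at most $|\Sigma|\,n$ rounds. Let $\ell$ bound the size of the counterexamples received so far. A round adds to each $C_A$ at most $\ell$ branches with at most $\ell$ edges each, and saturation adds no nodes. So $C_A$ has at most $1+|\Sigma|\,n\,\ell^2$ nodes, and the time used so far is polynomial in $n$, $|\Afix|$ and $\ell$.
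\end{proof}

\subsection{Learning \ELH ontologies with \CQr}

\begin{proof}[Proof of Lemma~\ref{lem:cq}]
Apply the following steps to $q$ as long as some step preserves entailment by $(\T,\Afix)$: replace a variable everywhere by another term of $q$ or by an individual of $\Afix$; replace the role of an atom by a role strictly below it. There are at most $|q|(1+|\Sigma|)$ steps, each found with polynomially many membership queries. Both kinds of step preserve rootedness. The final query $q'$ implies $q$ in every model of $\R$, so $(\Hy,\Afix)\not\models q'$.

Take an assignment $\pi$ that satisfies $q'$ in $\I_{\Afix}$. As no variable can be replaced, $\pi$ sends the variables to distinct anonymous elements. By (P1), no role atom leads from a variable to an individual. By (P2), all role atoms ending in a variable $y$ start at the same term. As no role can be lowered, their roles are all equivalent to $r_{\pi(y)}$, so we may keep just one of these atoms. Since $q'$ is rooted, its variables now form trees attached to individuals. Thus, in models of $\R$, the query $q'$ is equivalent to a conjunction of assertions and instance queries $D_1(a_1),\dots,D_j(a_j)$, which the learner can read off from $q'$.

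All these conjuncts are entailed by $(\T,\Afix)$. By Theorem~\ref{thm:aq}, $(\Hy,\Afix)$ entails the assertions, so it fails to entail some $D_i(a_i)$. By Lemma~\ref{lem:informative}, $D_i$ is informative for $\Hy$. The learner returns $D_1\sqcap\dots\sqcap D_j$, which has all the branches of $D_i$ and is therefore informative too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cq}]
Run Algorithm~\ref{alg:iq} with the oracles for \CQr, taking as $D$ the concept that Lemma~\ref{lem:cq} computes from each counterexample. By Lemma~\ref{lem:rounds}, the oracle answers `yes' after at most $|\Sigma|\,n$ rounds. Since $D$ is computed in polynomial time and its size is linear in that of the counterexample, the time bound follows as in the proof of Theorem~\ref{thm:iq}.
\end{proof}

\end{document}
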